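\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\hrho}{\widehat{\rho}_N}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\arsinh}{arsinh}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}

\begin{document}

\title{Fine-scale universality of Monte Carlo wavelets: subexponential kernels on Gevrey manifolds}
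\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monte Carlo wavelets are Parseval frames obtained by filtering the spectrum of a kernel matrix on $N$ random samples. We determine their shape at fine scales for the kernel on $\R^D$ with Fourier transform $e^{-|\xi|^\be}$, $0<\be<1$, and smooth filters in the variable $(-\log\la)^{1/\be}$. Suppose that, in some open set, the sampling distribution has a density bounded above and below on a $d$-dimensional submanifold of Gevrey order $\si<1/\be$, for instance an analytic one. Elsewhere the distribution is arbitrary. We prove that, at every Lebesgue point of the density, the $L^2$ versions of the wavelets are asymptotic to scalar multiples of the Laplace--Beltrami wavelets, at all frequencies $1\ll\om\ll(N/\log N)^{1/d}$. No bandwidth is tuned, and neither the density nor the dimension is estimated. The sampling error is optimal up to the logarithm. The condition $\be\si<1$ is sharp; in particular, a fixed Gaussian kernel fails already on circles. Mixing the empirical measure with a fixed ambient density extends the result to smooth submanifolds. A weaker form of localization, in operator norm, holds for every probability measure.
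\end{abstract}

\section{Introduction}

A wavelet frame should provide a stable expansion, and atoms with a definite location, width and shape. On manifolds and graphs, such frames are usually obtained by filtering the spectrum of a Laplacian \cite{GM,CKP,HVG,GBL}. Kereta, Vigogna, Naumova, Rosasco and De Vito \cite{MCW} proposed to filter instead the integral operator of one fixed reproducing kernel, and to discretize it by random sampling. Their Monte Carlo wavelets are always Parseval frames, and they converge to a population frame \cite{MCW,DKNRV}. In general, however, reading their indices as location and scale rests on an analogy with the Laplacian. This leaves two questions. What do the atoms look like, when the domain and the density are unknown? And down to which scale does a sample of size $N$ reproduce them?

We answer both questions for the kernels with Fourier transform $e^{-|\xi|^\be}$, $0<\be<1$. To an eigenvalue $\la$ we assign the frequency $(-\log\la)^{1/\be}$, and we apply a smooth filter $\phi(\cdot/\om)$. Suppose that, near a point $x$, the distribution has a density $p$, bounded above and below, on a $d$-dimensional submanifold of Gevrey order $\si$, with $\be\si<1$. If $x$ is a Lebesgue point of $p$, we show that the $L^2$ version $\widehat\vp_{\om,x}$ of the Monte Carlo wavelet satisfies
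\begin{equation}\label{eq:limit}
 p(x)\,\om^{-d}\,\widehat\vp_{\om,x}\big(\exp_x(v/\om)\big)\ \longrightarrow\
 \Psi_d(v)=\frac1{(2\pi)^d}\int_{\R^d}\phi(|\xi|)e^{i\xi\cdot v}d\xi
\end{equation}
whenever $\om\to\infty$ and $\om^d\log N=o(N)$. The atoms thus become translates and dilates of a classical mother wavelet, in the local intrinsic dimension. The density affects only their amplitude, and the rest of the distribution does not affect the limit at all. One matrix serves all these scales, and also supports made of pieces of different dimensions.

The threshold $\be\si=1$ is exact. At or above it the result fails on some closed curve, however the eigenvalues are monotonically converted into frequencies. For $\be<1$ and $d<D$ there is a remedy: after mixing the empirical measure with a fixed Gaussian measure, smoothness of the submanifold suffices.

For our filters, the perturbation argument of \cite{MCW,DKNRV} reaches frequencies of order $(\log N)^{1/\be}$, and it does not identify the population atoms. See \cite{SW} for sharper, relative perturbation bounds for kernel matrices. Much is known about neighborhood graphs, including density normalization \cite{CL}, reconstruction of the heat kernel \cite{DWW}, and localization of the graph heat kernel close to the connectivity scale \cite{GTG}. These results use a bandwidth or a number of neighbors that changes with $N$, and assume that the whole distribution lives on one manifold. Mhaskar \cite{Mh} builds localized kernels on an unknown manifold directly, given its dimension.

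For a fixed kernel, the closest works are those of Widom and of Pauwels, Bach and Vert. Widom showed that eigenvalue asymptotics depend on the density when the Fourier transform decays polynomially \cite{W1}. On an interval, he found different asymptotics for subexponential, exponential and superexponential decay \cite{W2}. Our threshold for $\si=1$ is a geometric counterpart of that trichotomy. In \cite{PBV}, the diagonal of the population Tikhonov filter is computed asymptotically for densities on $\R^D$, under a hypothesis verified for kernels of Mat\'ern type. Belkin \cite{Bel} observed that the leading eigenspaces of very smooth kernels depend little on the measure. The form of \eqref{eq:limit} is inspired by universality for orthogonal polynomials \cite{Lub}. We are not aware of an earlier limit theorem for the atoms of a fixed kernel on an unknown submanifold.

Section \ref{sec:setting} describes the kernel and the geometric assumptions. Section \ref{sec:frame} defines the frame and proves a localization bound valid for every measure. Section \ref{sec:cons} contains the main result, Theorem \ref{thm:main}, and its extension to smooth submanifolds. Sharpness is proved in Section \ref{sec:sharp}, and Section \ref{sec:num} gives the matrix formulas. Three technical lemmas are collected at the end.

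\begin{center}\small
Notation\\[4pt]
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l l}
symbol & definition\\ \hline
$\|\cdot\|_\nu$, $\langle\cdot,\cdot\rangle_\nu$ & norm and inner product of $L^2(\nu)$\\
$\|\cdot\|_2$, $\|\cdot\|_\infty$ & norms of $L^2(M,\vol)$ and $L^\infty(M)$\\
$\wt F$ & Fourier transform, with $F(y)=\int \wt F(\xi)e^{i\xi\cdot y}d\xi$\\
$1_A$ & indicator of $A$, or multiplication by it\\
$a\lesssim b$ & $a\le Cb$, with $C$ independent of $\om$, $N$ and $x$\\
negligible & $O(\om^{-A})$ for every $A>0$\\
$J_k$ & Bessel function of the first kind\\ \hline
\end{tabular}
\end{center}

\section{Setting}\label{sec:setting}

For $\be>0$ let
\[
 K(x,y)=\frac1Z\int_{\R^D}e^{i\xi\cdot(x-y)}e^{-|\xi|^\be}d\xi ,
\]
with $Z$ such that $K(x,x)=1$. The choice $\be=2$ gives a Gaussian kernel. Unless stated otherwise, $0<\be<1$. The reproducing kernel Hilbert space $\hh$ has norm $\|F\|_\hh^2=Z\int|\wt F|^2e^{|\xi|^\be}d\xi$. Subadditivity of $|\xi|^\be$ and the Cauchy--Schwarz inequality give
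\begin{align}
 \|e^{i\eta\cdot y}F\|_\hh&\le e^{|\eta|^\be/2}\|F\|_\hh &&(\eta\in\R^D),\label{eq:mod}\\
 \int_{|\xi|>s}|\wt F|\,d\xi&\lesssim s^De^{-s^\be/2}\|F\|_\hh &&(s\ge1).\label{eq:tail}
\end{align}

Let $\nu$ be a Borel probability measure on $\R^D$. The operator $Lu=\int K(\cdot,y)u(y)d\nu(y)$ on $L^2(\nu)$ has trace one. It is positive and injective, because
\begin{equation}\label{eq:form}
 \langle Lu,u\rangle_\nu=\frac1Z\int\Big|\int e^{-i\eta\cdot y}u(y)\,d\nu(y)\Big|^2e^{-|\eta|^\be}d\eta .
\end{equation}
Take a real orthonormal eigenbasis $Lu_i=\la_iu_i$, and use this equation to extend $u_i$ to an element of $\hh$. We define
\[
 \om_i=(-\log\la_i)^{1/\be},\qquad \Omega=(-\log L)^{1/\be},\qquad V_r=\spn\{u_i:\om_i\le r\},
\]
and write $\Pi_r$ for the orthogonal projection of $L^2(\nu)$ onto $V_r$. The functions $v_i=\sqrt{\la_i}u_i$ are orthonormal in $\hh$, and $\langle F,u_i\rangle_\nu=\sqrt{\la_i}\langle F,v_i\rangle_\hh$. Hence
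\begin{equation}\label{eq:two}
\begin{aligned}
 \|F\|_\hh&\le e^{r^\be/2}\|F\|_\nu &&(F\in V_r),\\
 \|(1-\Pi_r)F\|_\nu&\le e^{-r^\be/2}\|F\|_\hh &&(F\in\hh).
\end{aligned}
\end{equation}

A function $g$ is Gevrey of order $\si\ge1$ if locally $|\partial^\alpha g|\le B^{|\alpha|+1}\alpha!^\si$. Order one means analytic. These classes are stable under products, composition and local inversion. For $\si>1$ they contain cutoffs and partitions of unity, and a compactly supported member satisfies $|\wt g(\xi)|\le Ce^{-c|\xi|^{1/\si}}$; see \cite{Ro} for background.

\begin{dfn}\label{dfn:patch}
A \emph{patch} of a probability measure $\rho$ on $\R^D$ consists of a bounded open set $O\subset\R^D$, a smooth compact connected Riemannian manifold $M$ without boundary, of dimension $d\ge1$, and an open set $M_0\subset M$, smoothly and isometrically embedded as a closed submanifold of $O$, such that
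\[
 \rho|_O=p\,\vol|_{M_0},\qquad p:M\to[p_-,p_+]\subset(0,\infty)\ \text{measurable}.
\]
The patch is \emph{Gevrey of order $\si$} if $M_0$ is locally the graph of a map of that order.
\end{dfn}

Nothing is assumed outside $O$. Every small piece of a submanifold, including a ball of $\R^D$, can be completed to such an $M$, by extending its metric to a sphere. The completion only serves to define a Laplacian.

Near $z\in M_0$ we parametrize $M_0$ over its tangent plane by $\Gamma_z(u)=z+u+n_z(u)$, where $n_z(u)$ is normal to the plane, $n_z(0)=0$ and $dn_z(0)=0$. For $z$ in a compact set, these charts have a common radius and uniform smooth bounds. On a Gevrey patch they have uniform Gevrey bounds.

Let $-\Delta e_n=s_n^2e_n$ be a real orthonormal eigenbasis on $M$. Let $P_r$ be the projection onto $E_r=\spn\{e_n:s_n\le r\}$, with kernel $k_{r,x}=\sum_{s_n\le r}e_n(x)e_n$. H\"ormander's local Weyl law \cite{Ho} gives
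\begin{equation}\label{eq:weyl}
 \sum_{s\le s_n\le s+1}e_n(x)^2\lesssim(1+s)^{d-1}.
\end{equation}
In particular, for $r\ge1$ and $h\in E_r$,
\begin{equation}\label{eq:nik}
 \dim E_r\lesssim r^d,\qquad \|k_{r,x}\|_2\lesssim r^{d/2},\qquad \|h\|_\infty\lesssim r^{d/2}\|h\|_2 .
\end{equation}
We measure the oscillation of the density around $x$ by
\[
 \vartheta_x(\om)=\om^{-d/2}\sup_{r\le4\om}\|(p-p(x))\,k_{r,x}\|_2\lesssim1 .
\]
By Lemma \ref{lem:density}, $\vartheta_x(\om)\to0$ at every Lebesgue point of $p$. If $p$ is H\"older of order $\ga<1/2$ at $x$, then $\vartheta_x(\om)=O(\om^{-\ga})$.

\section{Frame construction}\label{sec:frame}

A \emph{filter} is a smooth function $\phi:[0,\infty)\to\R$ that is constant on $[0,1/2]$ and zero on $[2,\infty)$. We define the wavelets of $\nu$, and the Laplace--Beltrami wavelets of $M$, by
\[
 \vp_{\om,x}=\sum_i\phi(\om_i/\om)\,u_i(x)u_i,\qquad
 \vp^M_{\om,x}=\sum_n\phi(s_n/\om)\,e_n(x)e_n .
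\]
Thus $\langle u,\vp_{\om,x}\rangle_\nu=(\phi(\Omega/\om)u)(x)$. It is classical that, for $\om\ge1$ and every $A$,
\begin{equation}\label{eq:decay}
 |\vp^M_{\om,x}(y)|\le C_A\,\om^d(1+\om\dist(x,y))^{-A},
\end{equation}
and that $\om^{-d}\vp^M_{\om,x}(\exp_x(v/\om))\to\Psi_d(v)$ locally uniformly in $v$ \cite{GM,CKP,Ho}.

Choose nonnegative filters $\phi_0,\phi$ such that, with $\phi_j=\phi(2^{-j}\cdot)$ for $j\ge1$, we have $\sum_{j\ge0}\phi_j^2=1$. Then $\sum_j\|\phi_j(\Omega)u\|_\nu^2=\|u\|_\nu^2$, so the corresponding wavelets form a Parseval frame of $L^2(\nu)$. This is the frame of \cite{MCW} with
\[
 G_j(\la)=\la^{-1/2}\phi_j\big((-\log\la)^{1/\be}\big),
\]
carried to $L^2(\nu)$ by the isometry $v_i\mapsto u_i$, as in \cite[Definition 4.6]{DKNRV}. Given independent samples $x_1,\dots,x_N\sim\rho$, the choice $\nu=\hrho=\frac1N\sum_i\delta_{x_i}$ yields the Monte Carlo wavelets $\widehat\vp_{\om,x}$.

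Our first result shows that $1/\om$ is a spatial scale without any geometric assumption. Bounding commutators with a logarithm is in the spirit of Rochberg and Weiss \cite{RW}.

\begin{thm}\label{thm:loc}
There is $C=C(\phi,\be,D)$ such that, for every probability measure $\nu$, every $z\in\R^D$ and all $\om,r>0$,
\[
 \big\|1_{\R^D\setminus B(z,2r)}\,\phi(\Omega/\om)\,1_{B(z,r)}\big\|_{L^2(\nu)\to L^2(\nu)}\le C(\om r)^{-\be}.
\]
\end{thm}
\begin{proof}
Let $U$ be multiplication by $e^{i\xi\cdot y}$. By \eqref{eq:form} and subadditivity,
\[
 e^{-|\xi|^\be}L\le U^*LU\le e^{|\xi|^\be}L .
\]
The same holds for $L+s$ with $s>0$. Since the logarithm is operator monotone, $A=-\log(L+s)$ satisfies $\|U^*AU-A\|\le|\xi|^\be$.

Take $g\in C_c^\infty(\R)$ with $g(a)=\phi(a^{1/\be})$ for $a\ge0$. Fourier inversion and the bound $\|e^{itA}-e^{itA'}\|\le|t|\|A-A'\|$ give
\[
 \|[g(A/\om^\be),U]\|\le(|\xi|/\om)^\be\int|t\,\wt g(t)|\,dt .
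\]
Letting $s\to0$, we obtain the same bound for $[\phi(\Omega/\om),U]$.

Now let $\kappa$ be smooth, equal to one on $B(0,1)$ and supported in $B(0,2)$. Writing $\kappa_r=\kappa((\cdot-z)/r)$ as a Fourier integral, we get $\|[\phi(\Omega/\om),\kappa_r]\|\le C(\om r)^{-\be}$. Multiplying this commutator by the two indicators gives the operator in the statement.
\end{proof}

\section{Consistency}\label{sec:cons}

Fix a patch of $\rho$, a compact set $Q\subset M_0$ and a filter $\phi$. For $x\in Q$, we measure the error of the wavelets of $\nu$ by
\begin{align*}
 \err_\nu(\om,x)={}&\om^{-d/2}\big\|p(x)\vp_{\om,x}-1_{M_0}\vp^M_{\om,x}\big\|_\nu\\
 &+\om^{-d}\sup_{y\in Q}\big|p(x)\vp_{\om,x}(y)-\vp^M_{\om,x}(y)\big| .
\end{align*}
Both terms are relative errors. The first one includes the whole tail of the wavelet outside the patch.

Fix $\si>1$ and $\ga$ with
\begin{equation}\label{eq:gamma}
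 0<\ga<\tfrac12\min\{\be,\,1-\be\si\}.
\end{equation}
Throughout the section, $\om$ is large and
\[
 \ep=\om^{-\ga},\qquad b=15\ep\om,\qquad E=E_{4\om},\qquad r\in[\om/4,3\om],
\]
so that $(1+5\ep)r\le r+b\le4\om$. Let $\chi:\R^D\to[0,1]$ be Gevrey of order $\si$, compactly supported in $O$, and equal to one near $Q$. Functions compactly supported in $O$ are also regarded as functions on $M$, vanishing off $M_0$. Define $X:E\to L^2(\nu)$ by $Xh=1_{M_0}\chi h$.

We shall not compare individual eigenfunctions. Instead we show that, on the patch, the two filtrations $(V_r)$ and $(E_r)$ agree up to a shift by $b$. This is expressed by a sampling, a Jackson and a Bernstein inequality:
\begin{align}
 \Big|\int_{M_0}g\bar h\,d\nu-\int_{M_0}g\bar h\,p\,d\!\vol\Big|&\le\delta\|g\|_2\|h\|_2 &&(g,h\in E),\tag{S}\\
 \|(1-\Pi_{r+b})Xh\|_\nu&\lesssim\tau_0\|h\|_2 &&(h\in E_r),\tag{J}\\
 \|(1-P_{r+b})(\chi F)\|_\infty&\lesssim\om^{-1}\big(\|\chi F\|_2+\|F\|_\nu\big) &&(F\in V_r).\tag{B}
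\end{align}

\begin{prop}[Comparison]\label{prop:comp}
Suppose $\nu$ satisfies \textup{(S)} with $\delta\le p_-/2$, and \textup{(J)}, \textup{(B)} for all $r\in[\om/4,3\om]$, with $\ep\le\tau_0\le1$. Then, for large $\om$ and all $x\in Q$,
\[
 \err_\nu(\om,x)\lesssim\tau:=\tau_0+\vartheta_x(\om)+\delta .
\]
\end{prop}
\begin{proof}
Note that $\om^{-1}\le\tau\lesssim1$.

\emph{Step 1: the adjoint of $X$.} By (S), every $h\in E$ satisfies
\begin{equation}\label{eq:norming}
 \|1_{M_0}h\|_\nu\lesssim\|h\|_2\lesssim\|1_{M_0}h\|_\nu+\|1_{M\setminus M_0}h\|_\infty .
\end{equation}
In particular $\|X\|\lesssim1$. For $F\in V_r$ put $f=P_{r+b}(\chi F)\in E$. Applying \eqref{eq:norming} to $f$ gives $\|\chi F\|_2\lesssim\|F\|_\nu+\|\chi F-f\|_\infty$. For large $\om$, (B) then yields
\begin{equation}\label{eq:f}
 \|f\|_2\lesssim\|F\|_\nu,\qquad \|\chi F-f\|_\infty\lesssim\om^{-1}\|F\|_\nu .
\end{equation}
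In $\langle F,Xh\rangle_\nu=\int_{M_0}\chi F\,\bar h\,d\nu$ we replace $\chi F$ by $f$ and apply (S). We then extend the integral to $M$, using that $|f|\lesssim\om^{-1}\|F\|_\nu$ off $M_0$. The result is
\begin{equation}\label{eq:adj}
 \Big|\langle F,Xh\rangle_\nu-\int_Mf\bar h\,p\,d\!\vol\Big|\lesssim\tau\|F\|_\nu\|h\|_2\qquad(h\in E).
\end{equation}

\emph{Step 2: freezing the density.} Let $k=k_{4\om,x}$. If $h=k$, or $h=(1-P_{r+b})k=k-k_{r+b,x}$, then replacing $p$ by $p(x)$ in \eqref{eq:adj} costs $O(\vartheta_x(\om)\om^{d/2}\|F\|_\nu)$. The resulting integral is $p(x)f(x)$ in the first case, and zero in the second. With \eqref{eq:f} we obtain
\begin{align}
 |\langle F,Xk\rangle_\nu-p(x)F(x)|&\lesssim\tau\om^{d/2}\|F\|_\nu\qquad(F\in V_{2\om}),\label{eq:eval}\\
 \|\Pi_rX(1-P_{r+b})k\|_\nu&\lesssim\tau\om^{d/2}.\label{eq:up}
\end{align}
Moreover, (J) gives
\begin{equation}\label{eq:down}
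 \|(1-\Pi_{r+b})XP_rk\|_\nu\lesssim\tau\om^{d/2}.
\end{equation}

\emph{Step 3: averaging over the cutoff.} Let $r\in[\om/2,2\om]$, and write
\[
 \Pi_rX-XP_r=\Pi_rX(1-P_r)-(1-\Pi_r)XP_r .
\]
We use \eqref{eq:up} and \eqref{eq:down} at $r$ and at $r-b$. Up to an error of norm $O(\tau\om^{d/2})$, the vector $(\Pi_rX-XP_r)k$ equals
\begin{equation}\label{eq:band}
 (\Pi_r-\Pi_{r-b})X(P_{r+b}-P_r)k-(\Pi_{r+b}-\Pi_r)X(P_r-P_{r-b})k .
\end{equation}
For every $u\in L^2(\nu)$,
\[
 \int\|(\Pi_r-\Pi_{r-b})u\|_\nu^2\,dr\le b\|u\|_\nu^2,\qquad
 \int\|(P_{r+b}-P_r)k\|_2^2\,dr\le b\|k\|_2^2 .
\]
We integrate \eqref{eq:band} against $-\om^{-1}\phi'(r/\om)\,dr$, pair it with $u$, and apply Cauchy--Schwarz. The integral has norm $O((b/\om)\|k\|_2)=O(\ep\om^{d/2})$. The same integration turns $\Pi_r$ into $\phi(\Omega/\om)$, and $P_rk$ into $\vp^M_{\om,x}$. Therefore
\begin{equation}\label{eq:inter}
 \|\phi(\Omega/\om)Xk-X\vp^M_{\om,x}\|_\nu\lesssim\tau\om^{d/2}.
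\end{equation}

\emph{Step 4: the two norms.} Taking $F=\phi(\Omega/\om)u$ in \eqref{eq:eval}, with $u$ arbitrary, gives
\[
 \|\phi(\Omega/\om)Xk-p(x)\vp_{\om,x}\|_\nu\lesssim\tau\om^{d/2}.
\]
By \eqref{eq:decay}, $\|(1-\chi)\vp^M_{\om,x}\|_\infty$ is negligible. Together with \eqref{eq:inter}, this bounds the first term of $\err_\nu$.

In particular, $F=p(x)\vp_{\om,x}\in V_{2\om}$ has $\|F\|_\nu\lesssim\om^{d/2}$. With $f$ as in Step 1, let $h=f-\vp^M_{\om,x}\in E$. By \eqref{eq:f},
\[
 h=\chi\,(F-\vp^M_{\om,x})+O(\om^{d/2-1})\quad\text{uniformly on }M.
\]
Hence $\|h\|_2\lesssim\tau\om^{d/2}$ by \eqref{eq:norming}, and $\|h\|_\infty\lesssim\tau\om^d$ by \eqref{eq:nik}. Since $\chi=1$ on $Q$, this bounds the second term.
\end{proof}

To prove (J) and (B), we cut the patch into almost flat pieces. Let $\zeta$ be compactly supported and Gevrey of order $\si$, with $\sum_{m\in\mathbb Z^D}\zeta(\cdot-m)=1$. Set $\chi_m=\chi\,\zeta(\cdot/\ep-m)$. We keep the $O(\ep^{-D})$ indices for which $\supp\chi_m$ meets $M_0$, and pick $z_m$ in the intersection. Write $T_m$ for the tangent plane at $z_m$, and $\Gamma_m=\Gamma_{z_m}$.

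Fix a cutoff $\kappa$ of order $\si$, equal to one on a ball so large that $\kappa_m=\kappa((\cdot-z_m)/\ep)$ equals one on $\supp\chi_m$. The supports of the $\kappa_m$ have bounded overlap and lie in a fixed compact subset of $O$.

For $g$ smooth on $M_0$, put $g_m=(\chi_mg)\circ\Gamma_m$. If $y=\Gamma_m(u)$ and $\eta\in T_m$, then $\eta\cdot u=\eta\cdot(y-z_m)$. Fourier inversion on $T_m$ thus gives
\begin{equation}\label{eq:rep}
 \chi(y)g(y)=\sum_m\kappa_m(y)\int_{T_m}\wt g_m(\eta)\,e^{i\eta\cdot(y-z_m)}d\eta\quad(y\in M_0),
 \qquad |\wt g_m|\lesssim\|\chi g\|_2 .
\end{equation}

\begin{prop}[Extension]\label{prop:ext}
For every $h\in E_r$ with $\|h\|_2=1$ there is $F\in\hh$, vanishing outside $O$, such that
\[
 \sup_{M_0}|F-\chi h|\qquad\text{and}\qquad e^{-(r+b)^\be/2}\|F\|_\hh
\]
are negligible, uniformly in $h$ and $r$, and $\|F\|_{L^2(\R^D)}\lesssim\ep^{(D-d)/2}$.
\end{prop}
\begin{proof}
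Take $g=h$ in \eqref{eq:rep} and restrict the integrals to $|\eta|\le(1+\ep)r$. The right-hand side now defines a function $F$ on $\R^D$.

Let $\eta\in T_m$ with $|\eta|>(1+\ep)r$. Changing variables, $\wt g_m(\eta)=\int_Ma\,h\,e^{-i\eta\cdot(y-z_m)}d\!\vol$, where $a$ is $\chi_m$ times a smooth Jacobian factor. On $\supp a$, the tangential component of $\eta$ has squared length at least $(1-C\ep^2)|\eta|^2$. This exceeds $r^2+\ep|\eta|^2/4$. Expanding $h$ in eigenfunctions, Lemma \ref{lem:smooth} gives $|\wt g_m(\eta)|\le C_A|\eta|^{-A}$ for every $A$. The discarded part of \eqref{eq:rep} is therefore negligible.

Next, $|\wt\kappa_m(\xi)|\lesssim e^{-c(\ep|\xi|)^{1/\si}}$. For $|\xi|\ge\om^{1/2}$ we have $\ep|\xi|\ge|\xi|^{1-2\ga}$, and $(1-2\ga)/\si>\be$ by \eqref{eq:gamma}. Splitting the norm at $|\xi|=\om^{1/2}$ gives $\|\kappa_m\|_\hh\lesssim\exp(\om^{\be/2})$. By \eqref{eq:mod},
\[
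 \|F\|_\hh\le\om^C\exp\big(\om^{\be/2}+\tfrac12((1+\ep)r)^\be\big).
\]
The second claim follows, since $(r+b)^\be-((1+\ep)r)^\be\gtrsim\om^{\be-\ga}$ and $\ga<\be/2$.

Finally, the $m$-th truncated integral is constant in the directions normal to $T_m$. Its norm in $L^2(T_m)$ is $O(\|\chi_mh\|_2)$ by Plancherel's theorem. Bounded overlap gives $\|F\|_{L^2(\R^D)}^2\lesssim\ep^{D-d}\sum_m\|\chi_mh\|_2^2\lesssim\ep^{D-d}$.
\end{proof}

The converse direction is more delicate. An element of $V_r$ may be exponentially larger off the submanifold than on it, so estimates of polynomial accuracy are not enough. We need either Gevrey regularity, or some mass off the submanifold.

\begin{prop}[Restriction]\label{prop:res}
Inequality \textup{(B)} holds in each of the following cases:
\begin{enumerate}
\item[\textup{(i)}] the patch is Gevrey of order $\si$, and $\nu$ is any probability measure;
\item[\textup{(ii)}] the patch is arbitrary, and $\nu$ dominates a fixed positive multiple of Lebesgue measure on $O$.
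\end{enumerate}
\end{prop}
\begin{proof}
Let $F\in V_r$ with $\|F\|_\nu=1$, so that $\|F\|_\hh\le e^{r^\be/2}$ by \eqref{eq:two}. We shall write $\chi F$ on $M$ as a superposition of functions
\[
 a(y)e^{i\xi\cdot y},\qquad |\xi|\le(1+4\ep)r,
\]
with $a$ as in Lemma \ref{lem:smooth} and total weight at most $\om^C(\|\chi F\|_2+1)$, plus a uniformly negligible remainder. Then (B) follows from the last assertion of that lemma, and from \eqref{eq:nik} for the remainder.

(i) Take $g=F|_{M_0}$ in \eqref{eq:rep}. Then
\[
 \wt g_m(\eta)=(2\pi)^{-d}\int_{\R^D}\wt F(\xi)\int_{T_m}\chi_m(\Gamma_m(u))\,e^{i\xi\cdot\Gamma_m(u)-i\eta\cdot u}\,du\,d\xi .
\]
Let $|\eta|\ge r$. We use Lemma \ref{lem:gevrey} for $|\xi|\le(1-2\ep)|\eta|$, and \eqref{eq:tail} for the other $\xi$, to get
\[
 |\wt g_m(\eta)|\lesssim|\eta|^D\exp\big(\tfrac12r^\be-\tfrac12((1-2\ep)|\eta|)^\be\big).
\]
Since $(1-2\ep)(1+4\ep)\ge1+\ep$, the frequencies $|\eta|>(1+4\ep)r$ contribute at most $\om^Ce^{-c\ep\om^\be}$ to \eqref{eq:rep}. This is negligible, and the other frequencies give the required superposition.

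(ii) Regard $G=\chi F$ as a function on $\R^D$. By \eqref{eq:mod},
\[
 \|G\|_\hh\le\|F\|_\hh\int|\wt\chi(\eta)|e^{|\eta|^\be/2}d\eta\lesssim e^{r^\be/2}.
\]
By \eqref{eq:tail}, the integral of $|\wt G|$ over $|\xi|>(1+\ep)r$ is negligible. The assumption on $\nu$ gives $\|G\|_{L^2(\R^D)}\lesssim1$, so the integral over the remaining ball is $O(\om^{D/2})$. Now write $G=\int\wt G(\xi)\,a\,e^{i\xi\cdot y}d\xi$, with a fixed $a\in C_c^\infty(O)$ equal to one on $\supp\chi$.
\end{proof}

Randomness enters only through (S), which does not involve the kernel.

\begin{prop}[Sampling]\label{prop:samp}
Let $t\ge1$ and $N\ge\om^d(\log\om+t)$. With probability at least $1-e^{-t}$, the measure $\hrho$ satisfies \textup{(S)} with $\delta\lesssim\sqrt{\om^d(\log\om+t)/N}$.
\end{prop}
\begin{proof}
The operators $Y_i=1_{M_0}(x_i)\,k_{4\om,x_i}\otimes k_{4\om,x_i}$ on $E$ are independent, identically distributed and positive. They satisfy $\|\mathbb EY_1\|\le p_+$ and, by \eqref{eq:nik}, $\|Y_i\|\le B$ with $B\lesssim\om^d$. Condition (S) says that $\|N^{-1}\sum_iY_i-\mathbb EY_1\|\le\delta$. By the matrix Bernstein inequality \cite{Tr}, it fails with probability at most
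\[
 2\dim E\,\exp\Big(-\frac{N\delta^2}{2B(p_++\delta/3)}\Big).
\]
The claim follows from $\dim E\lesssim\om^d$.
\end{proof}

These propositions combine into our main result.

\begin{thm}\label{thm:main}
Let $\rho$ be a probability measure on $\R^D$ with a Gevrey patch of order $\si\ge1$, where $\be\si<1$. Let $Q\subset M_0$ be compact, let $\phi$ be a filter, and let $\ga$ satisfy \eqref{eq:gamma}. There is a constant $C$ with the following property. If $\om\ge C$, $t\ge1$ and $N\ge C\om^d(\log\om+t)$, then with probability at least $1-e^{-t}$, for all $x\in Q$,
\[
 \err_{\hrho}(\om,x)\le C\Big(\om^{-\ga}+\vartheta_x(\om)+\sqrt{\frac{\om^d(\log\om+t)}N}\Big).
\]
The population wavelets satisfy $\err_\rho(\om,x)\le C(\om^{-\ga}+\vartheta_x(\om))$. The constant depends on $p$ only through $p_\pm$, and does not depend on $\rho$ outside $O$.
\end{thm}
\begin{proof}
Increasing $\si$ slightly, we may assume $\si>1$. Let $\nu$ be $\rho$ or $\hrho$. Almost surely $\nu(O\setminus M_0)=0$, so for the extension in Proposition \ref{prop:ext}, $\|F-Xh\|_\nu$ is negligible. So is $\|(1-\Pi_{r+b})F\|_\nu$, by \eqref{eq:two}. Thus (J) holds with $\tau_0=\ep$. Proposition \ref{prop:res}(i) gives (B). Condition (S) holds for $\rho$ with $\delta=0$, and for $\hrho$ by Proposition \ref{prop:samp}. We conclude by Proposition \ref{prop:comp}.
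\end{proof}

Because the theorem is local, it applies to supports of varying dimension.

\begin{cor}\label{cor:mix}
Let $0<\be<1$. Let $\rho$ be a finite mixture of measures with densities bounded above and below on compact connected analytic submanifolds without boundary. These may have different positive dimensions and may intersect, but none contains another. Almost surely, the following holds for $\rho$-almost every $x$, with $d$ and $p(x)$ the dimension and the density of $\rho$ at $x$. For every sequence of integers $j_N\to\infty$ with $2^{j_Nd}\log N=o(N)$, the limit \eqref{eq:limit} holds along $\om=2^{j_N}$, locally uniformly in $v$.
\end{cor}
\begin{proof}
Two of the submanifolds meet in a proper analytic subset of each, which has volume zero. Hence almost every point is a Lebesgue point in the interior of one of countably many compact sets $Q$, each contained in an analytic patch. For each $Q$, apply Theorem \ref{thm:main} with $t=3\log N$ to all admissible dyadic $\om$, of which there are at most $N$. Conclude by the Borel--Cantelli lemma, Lemma \ref{lem:density}, and the scaling limit of $\vp^M_{\om,x}$.
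\end{proof}

An ambient background removes the Gevrey assumption, and the required number of data samples still depends on $\om$ through $\om^d$ only.

\begin{thm}\label{thm:pad}
Let $0<\be<1$ and $0<\ga<\frac12\min\{\be,1-\be\}$. Let $\rho$ have a patch with $d<D$, not necessarily Gevrey. Let $\mu$ be a probability measure with a bounded density on $\R^D$, bounded below on $O$, for instance the standard Gaussian measure. Then the probabilistic bound of Theorem \ref{thm:main} holds for $\nu=(\hrho+\mu)/2$, with $p$ replaced by $p/2$ and $\om^{-\ga}$ by $\om^{-\ga/2}$.
\end{thm}
\begin{proof}
Choose $\si>1$ satisfying \eqref{eq:gamma}; it is used only for the cutoffs. Since $\mu(M_0)=0$, Proposition \ref{prop:samp} gives (S) with density $p/2$. The extension in Proposition \ref{prop:ext} has $\|F\|_\mu\lesssim\ep^{1/2}$, so (J) holds with $\tau_0=\ep^{1/2}$. Proposition \ref{prop:res}(ii) gives (B), and Proposition \ref{prop:comp} applies.
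\end{proof}

The method also covers the intrinsic heat kernel suggested in \cite{MCW}, on any smooth compact connected $M$ without boundary. Take $K=c\sum_ne^{-s_n^2}e_n\otimes e_n$ with $K(x,x)\le1$, and set $\be=2$, $M_0=M$, $\chi=1$. Then (J) follows from \eqref{eq:two} with $F=h$, and (B) from \eqref{eq:two}, \eqref{eq:weyl} and Cauchy--Schwarz. The bound of Theorem \ref{thm:main} thus holds for every density bounded above and below, and every $\ga<1/2$. That kernel, however, requires knowing $M$.

\section{Sharpness}\label{sec:sharp}

We begin with the sampling term. Take $Q=M_0=M$, with $\rho$ uniform on $M$, and $\phi\ne0$. The number $\|\widehat\vp_{\om,x}\|_{\hrho}^2$ is the value at $x$ of the wavelet with filter $\phi^2$. If $\err_{\hrho}(\om,x)\le\tau\le1$ for both $\phi$ and $\phi^2$, it follows that
\[
 \Big|\frac1N\sum_i\vp^M_{\om,x}(x_i)^2-\int(\vp^M_{\om,x})^2d\rho\Big|\lesssim\tau\om^d .
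\]
For large $\om$, the summands are $O(\om^{2d})$ and have variance of order $\om^{3d}$. If $N\ge C\om^d$, the Berry--Esseen theorem shows that the left side exceeds $c\,\om^{3d/2}N^{-1/2}$ with probability at least $1/2$. On that event $\tau\gtrsim\sqrt{\om^d/N}$. The sampling term is therefore optimal up to the logarithm. We do not claim that the exponent $\ga$ is optimal.

We turn to the condition $\be\si<1$. Consider a closed curve of length $\ell$ with its uniform measure, and let $\mathcal N(\om)=\#\{i:\om_i\le\om\}$. Suppose $\sup_x\err_\rho(\om,x)\to0$ for every filter, with $Q$ the whole curve. Integrating along the diagonal gives
\[
 \sum_i\phi(\om_i/\om)=\sum_n\phi(s_n/\om)+o(\om).
\]
Squeezing $1_{[0,1]}$ between filters, we obtain the Weyl law
\begin{equation}\label{eq:count}
 \mathcal N(\om)\sim\ell\om/\pi .
\end{equation}

\begin{thm}\label{thm:sharp}
Let $\be>0$ and $\si\ge1$ with $\be\si\ge1$. There are two closed embedded curves of Gevrey order $\si$, in $\R^2$ if $\be\ge1$ and in $\R^4$ if $\be<1$, such that $\mathcal N_1(\om)/\mathcal N_2(\om)$ does not converge to the ratio of their lengths. Consequently, $\sup_x\err_\rho(\om,x)\not\to0$ for one of the curves and some filter. This remains true if $(-\log\la)^{1/\be}$ is replaced by any decreasing homeomorphism from $(0,1]$ onto $[0,\infty)$.
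\end{thm}
\begin{proof}
The last two assertions follow from the first and \eqref{eq:count}, since a common reparametrization does not change the limit points of $\mathcal N_1/\mathcal N_2$. We use the following bounds for $k\ge1$ \cite[\S10.14, \S10.19]{DLMF}:
\[
 |J_k(s)|\le\frac{(s/2)^k}{k!},\qquad J_k(s)\ge(s/k)^kJ_k(k)\quad(0\le s\le k),\qquad J_k(k)\gtrsim k^{-1/3}.
\]

\emph{The case $\be>1$.} On a circle of radius $R$, the eigenfunctions $e^{\pm ik\theta}$ have eigenvalue
\[
 \la_k=\frac{2\pi}Z\int_0^\infty J_k(Rs)^2e^{-s^\be}s\,ds .
\]
We estimate it from above with the first bound, and from below with the other two on $[k^{1/\be},2k^{1/\be}]$. This gives $-\log\la_k=(2-2/\be)k\log k+O(k)$. The leading term does not depend on $R$, so $\mathcal N_1/\mathcal N_2\to1$ for circles of different radii.

\emph{The case $\be=1$.} Here $K(x,y)=(1+|x-y|^2)^{-3/2}$. On a circle of radius $R$, this is a multiple of $|1-qe^{i\theta}|^{-3}$, where $\theta$ is the angle between $x$ and $y$ and $-\log q=2\arsinh(1/2R)$. The Taylor coefficients of $(1-z)^{-3/2}$ are at least one and grow polynomially. Hence $\log\la_k\sim k\log q$, and $\mathcal N(\om)\sim\om/\arsinh(1/2R)$. This is not proportional to $R$.

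\emph{The case $\be<1$.} In $\C^2$, with coordinates $(z,w)$, let the second curve be the unit circle in $\{w=0\}$. By Theorem \ref{thm:main} and \eqref{eq:count}, $\mathcal N_2(\om)\sim2\om$. Let the first curve be $(e^{i\theta},g(\theta))$, where
\[
 g(\theta)=\sum_{n\ge1}a_ne^{3im_n\theta},\qquad a_n=e^{-cm_n^\be},\qquad m_{n+1}=m_n^2,\qquad 1+3c=(4/3)^\be .
\]
Since $\sum_na_n(3m_n)^k\le C^{k+1}k!^{1/\be}$, it is Gevrey of order $1/\be\le\si$. If the integer $m_1$ is large, its length is less than $5/4$ times that of the circle.

For $l\in\mathbb Z$, the function
\[
 H_l(z)=\frac1{2\pi\, i^{|l|}J_{|l|}(|l|)}\int_0^{2\pi}e^{i|l|\operatorname{Re}(ze^{-it})}e^{ilt}dt
\]
satisfies $H_l(e^{i\theta})=e^{il\theta}$. It is a superposition of plane waves of frequency $|l|$. By \eqref{eq:mod}, multiplication by $H_l$ has norm $O((1+|l|)e^{|l|^\be/2})$ on $\hh$.

Take a cutoff $\kappa$ of Gevrey order less than $1/\be$, equal to one on the curve. For $m=m_n$, set
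\[
 G=a_n^{-1}\kappa\,\Big(w-\sum_{j<n}a_jH_{3m_j}(z)\Big).
\]
As $n\to\infty$, we have $\|G\|_\hh^2\le e^{(2c+o(1))m^\be}$, while $G=e^{3im\theta}+o(1)$ uniformly on the curve.

Let $F$ be a linear combination of the $4m+2$ functions $\kappa H_l$ and $GH_l$, $|l|\le m$, with a unit vector of coefficients. The bands $[-m,m]$ and $[2m,4m]$ are disjoint, so $\|F\|_\rho\gtrsim1$. On the other hand, $\|F\|_\hh^2\le e^{(1+2c+o(1))m^\be}$. By the min-max principle, for large $n$ at least $4m+2$ eigenvalues exceed $e^{-(1+3c)m^\be}$. Thus $\mathcal N_1(\om)\ge3\om$ at $\om=4m/3$, and $\limsup\mathcal N_1/\mathcal N_2\ge3/2>5/4$.
\end{proof}

More samples cannot repair this failure. Indeed, $\vp_{\om,x}$ is a continuous function of the operator $\int K(\cdot,y)\otimes K(\cdot,y)\,d\nu(y)$ on $\hh$, applied to $K(\cdot,x)$. For fixed $\om$, the Monte Carlo wavelets therefore converge uniformly to the population ones.

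\section{Numerical implementation}\label{sec:num}

Let $\widehat{\mathbf K}[i,l]=K(x_i,x_l)/N$ and $\mathbf k_x[i]=K(x,x_i)$. Put $\Phi(\la)=\phi((-\log\la)^{1/\be}/\om)$, which vanishes near $\la=0$. A unit eigenvector $\mathbf u$ of $\widehat{\mathbf K}$ with eigenvalue $\la>0$ corresponds to the eigenfunction $u(x)=\la^{-1}N^{-1/2}\mathbf k_x^\top\mathbf u$. Hence
\[
 \widehat\vp_{\om,x_i}(x_l)=N\,\Phi(\widehat{\mathbf K})[i,l],\qquad
 \widehat\vp_{\om,x}(y)=\frac1N\,\mathbf k_x^\top\,\Phi_2(\widehat{\mathbf K})\,\mathbf k_y ,
\]
where $\Phi_2(\la)=\la^{-2}\Phi(\la)$. These formulas involve neither $M$, $d$ nor $p$. By the continuity just noted, the wavelets in Theorem \ref{thm:pad} can be approximated uniformly by replacing $\mu$ with sufficiently many synthetic samples.

Frequency $\om$ uses eigenvalues as small as $e^{-(2\om)^\be}$, so the working precision must grow with $\om$. Our results concern exact arithmetic and noiseless sample locations.

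\section*{Lemmata}

\begin{lem}\label{lem:density}
If $x$ is a Lebesgue point of $p$, then $\vartheta_x(\om)\to0$. If $|p(y)-p(x)|\le H\dist(x,y)^\ga$ on $M$, with $0<\ga<1/2$, then $\vartheta_x(\om)\lesssim H\om^{-\ga}$.
\end{lem}
\begin{proof}
We first show that, for $r\le4\om$ and $1\le R\le\om$,
\begin{equation}\label{eq:ktail}
 \int_{\dist(x,y)>R/\om}k_{r,x}(y)^2\,d\!\vol(y)\lesssim\om^d/R .
\end{equation}
Let $\theta$ be an even Schwartz function with integral one and Fourier transform supported in $[-1,1]$. With $w=\om/R$, put $g=1_{[-r,r]}*w^{-1}\theta(\cdot/w)$. By finite propagation speed for the wave equation, the kernel of $g(\sqrt{-\Delta})$ vanishes at distances greater than $1/w$. For $s\ge0$,
\[
 |g(s)-1_{[0,r]}(s)|\lesssim(1+|s-r|/w)^{-d-1}.
\]
The integral in \eqref{eq:ktail} is thus at most $\sum_n|g(s_n)-1_{[0,r]}(s_n)|^2e_n(x)^2$, which is $O(w\om^{d-1})$ by \eqref{eq:weyl}.

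Since $\|k_{r,x}\|_\infty\lesssim\om^d$, we obtain
\[
 \vartheta_x(\om)^2\lesssim R^{-1}+\om^d\int_{\dist(x,y)\le R/\om}|p(y)-p(x)|^2d\!\vol(y).
\]
As $p$ is bounded, the first claim follows by letting $\om\to\infty$ and then $R\to\infty$. For the second, apply \eqref{eq:ktail} on dyadic annuli to get $\vartheta_x(\om)^2\lesssim H^2\sum_{j\ge0}(2^j/\om)^{2\ga}2^{-j}$.
\end{proof}

The next two lemmas are versions of the principle of non-stationary phase. We use the notation of Section \ref{sec:cons}, and write $\pi_y$ for the projection onto the tangent plane at $y$.

\begin{lem}\label{lem:smooth}
Let $a$ be smooth and supported in a fixed compact subset of $M_0$, with $|\partial^\alpha a|\le C_\alpha\ep^{-|\alpha|}$ for all $\alpha$. Let $\xi\in\R^D$ and $R=\max\{|\xi|,s_n\}\ge\om/4$. If $\big||\pi_y\xi|^2-s_n^2\big|\ge\ep R^2/4$ on $\supp a$, then for every $A$
\[
 \Big|\int_Ma(y)e^{i\xi\cdot y}e_n(y)\,d\!\vol(y)\Big|\le C_AR^{-A}.
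\]
In particular, $\|(1-P_{r+b})(a\,e^{i\xi\cdot y})\|_\infty$ is negligible, uniformly in $|\xi|\le(1+4\ep)r$.
\end{lem}
\begin{proof}
On $M_0$, let $\psi(y)=\xi\cdot y$ and $q=|\nabla\psi|^2-s_n^2=|\pi_y\xi|^2-s_n^2$. Then
\[
 (-\Delta-s_n^2)(e^{i\psi}a/q)=e^{i\psi}(a-a_1),\qquad a_1=(2i\nabla\psi\cdot\nabla+i(\Delta\psi)+\Delta)(a/q).
\]
The left side is orthogonal to $e_n$, so we may replace $a$ by $a_1$ in the integral. All derivatives of $q$ are $O(R^2)$, whence $|\partial^\alpha(1/q)|\lesssim R^{-2}\ep^{-1-|\alpha|}$ on $\supp a$. Thus $a_1$ satisfies bounds of the same form as $a$, multiplied by
\[
 \ep^{-2}R^{-1}+\ep^{-3}R^{-2}\lesssim R^{2\ga-1}.
\]
Since $\ga<1/2$, iteration proves the first claim.

If $|\xi|\le(1+4\ep)r$ and $s_n>r+b\ge(1+5\ep)r$, then $s_n^2-|\xi|^2\ge\ep s_n^2/2$. The second claim follows by summing over these $n$ with \eqref{eq:nik}.
\end{proof}

\begin{lem}\label{lem:gevrey}
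Suppose the patch is Gevrey of order $\si$. If $\eta\in T_m$, $|\eta|\ge\om/4$ and $|\xi|\le(1-2\ep)|\eta|$, then
\[
 \Big|\int_{T_m}\chi_m(\Gamma_m(u))\,e^{i\xi\cdot\Gamma_m(u)-i\eta\cdot u}du\Big|\lesssim e^{-|\eta|^\be}.
\]
\end{lem}
\begin{proof}
Let $\partial$ be the derivative in the direction of $\eta$, and write the integrand as $a\,e^{-i|\eta|\psi}$ with $a=\chi_m\circ\Gamma_m$. The derivatives of the maps $v\mapsto\ep^{-1}\Gamma_m(\ep v)$ obey uniform Gevrey bounds. By composition and rescaling, $|\partial^ka|\le C(C/\ep)^kk!^\si$.

On $\supp a$ we have $\|d\Gamma_m\|\le1+C\ep^2\le1+\ep$. Therefore, for some $B\ge1$,
\[
 \partial\psi\ge1-(1-2\ep)(1+\ep)\ge\ep,\qquad|\partial^{j+1}\psi|\le B^jj!^\si\quad(j\ge1).
\]
The function $w=1/\partial\psi$ satisfies $\partial^kw=-w\sum_{j=1}^k\binom kj\partial^{j+1}\psi\,\partial^{k-j}w$. By induction, $|\partial^kw|\le\ep^{-1}(2B/\ep)^kk!^\si$.

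After $n$ integrations by parts, the integral is bounded by $|\eta|^{-n}\int|(\partial\circ w)^na|\,du$. Expanding $(\partial\circ w)^na$ produces terms
\[
 \partial^{k_0}a\,\partial^{k_1}w\cdots\partial^{k_n}w,\qquad k_0+\dots+k_n=n .
\]
There are at most $4^n$ such tuples, and each occurs at most $n!/\prod_jk_j!$ times. Since $\prod_jk_j!\le n!$, the integral is at most
\[
 C\Big(\frac{C}{\ep^2|\eta|}\Big)^nn!^\si .
\]
Choosing $n$ as a small multiple of $(\ep^2|\eta|)^{1/\si}$ gives the bound $Ce^{-c(\ep^2|\eta|)^{1/\si}}$. Finally, $\ep^2|\eta|\gtrsim|\eta|^{1-2\ga}$, and $(1-2\ga)/\si>\be$ by \eqref{eq:gamma}.
\end{proof}

\end{document}
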